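# On the Limits of Random Reshuffling with Batch Normalization: Three Features Are Safe, Four Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Yun and Sra (2023) showed that batch normalization (BN) pulls shuffling SGD away from the full-batch optimum, and found random reshuffling (RR) more robust to this effect than single shuffling (SS). We determine how far that robustness extends in their linear+BN model. For regression with at most three features, the full-batch risk of the RR optimum exceeds that of the untrained network by a factor at most polynomial in the number of batches per epoch. SS admits no such bound even with two features. With four features the bound fails for RR too, and the separation can be reversed: on an open set of datasets, *every* SS optimum has bounded risk while the risk of the RR optimum is as large as we like. Concentration of batch statistics does not help, since with $2r+2$ bounded features the factor can grow as the $r$th power of the batch size. For classification, two features suffice for RR to diverge and to misclassify almost the entire training set.

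## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) standardizes each feature using the current mini-batch. A network is therefore trained under one normalization and evaluated under another, which uses the whole dataset. The training objective also depends on how batches are formed. SS fixes one random partition of the data, while RR draws a new one in every epoch.

Wu et al. (2023) studied this interaction for the network $W\Gamma\,\mathsf{BN}(X)$. They showed that SS and RR minimize different distorted versions of the full-batch, or GD, risk. Three of their findings limit the damage:

- (i) With one feature, the RR regression optimum is the mean of the SS optima. Their experiments suggest a similar cancellation in higher dimensions.
- (ii) For bounded features and large batches, the two normalizations nearly agree with high probability.
- (iii) For classification data drawn from a density, the GD risk almost surely does not diverge under RR, over a wide range of dimensions.

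Once there are two features, none of these findings bounds the GD risk of the model that RR returns. We determine the dimensions in which they can be strengthened to such a bound.

### 1.1 Summary of our contributions

Let $B$ be the batch size and $m$ the number of batches per epoch. Call the GD risk of a regression optimum, divided by the GD risk of the zero predictor, its *distortion*. For $m\ge3$, the worst-case distortion with at most $d$ features is as follows.

| | $d=1$ | $d=2,3$ | $d\ge4$ |
|---|---|---|---|
| SS | $\le4$ | $\infty$ | $\infty$ |
| RR | $\le4$ | $m^{\Theta(1)}$ | $\infty$ |
| RR, bounded features, $m$ and $d$ fixed | $O(1)$ | $O(1)$ | $\Omega(B^{\lfloor d/2\rfloor-1})$ |

- In Section 3.2, we bound the distortion of RR with three features (Theorem 3.1). The bound needs no assumption on conditioning, moments or genericity.
- In Section 3.3, we show that three is optimal. With four features, RR can be arbitrarily worse than SS run with its *worst* permutation (Theorem 3.3). Thus (i) has no approximate analogue in four dimensions.
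- In Section 3.4, we show that in the regime of (ii), the worst-case distortion tends to infinity with the batch size (Theorem 3.4).
- In Section 4, we show that with two features, (iii) fails without the density assumption and has no quantitative version with it (Theorem 4.1).

### 1.2 Related work

**Shuffling and BN.** The closest work is Wu et al. (2023). We use their model, their distorted risks, their approximate invariant for the two layers, and their observation that single-class batches constrain the optimal direction. Their explicit examples have $B=2$ and favor RR. We know of no earlier worst-case bound, upper or lower, on the distortion of RR with several features.

**Mini-batch versus full-batch statistics.** Lian and Liu (2018) identified the objective that mini-batch BN optimizes. They reported failures with batch size one, with non-random batches and with highly variable data. Ioffe (2017), Chiley et al. (2019) and Wu and Johnson (2021) document the resulting bias and study remedies. Our lower bounds hold for uniformly random batches of any size $B\ge4$.

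**Other effects of BN.** Cao et al. (2023) analyze its implicit bias, Gao et al. (2026) study loss spikes, and Doan et al. (2026) study the memorization of outliers. These questions differ from the gap between optima considered here.

**Correlation matrices and subset selection.** Our problem compares a correlation matrix with the expected sample correlation matrix. The bias of a single sample correlation is classical (Olkin and Pratt, 1958), but we need a multiplicative comparison in the positive semidefinite order. Our use of the Cauchy–Binet formula comes from volume sampling (Deshpande et al., 2006). The RR optimum is a matrix-weighted average of the SS optima, and such averages are known to leave the convex hull (Chamberlain and Leamer, 1976). We determine when the weights produced by BN allow an unbounded effect.

## 2 Problem setup

Throughout, $n=mB$ with $m\ge2$ and $B\ge4$. A *batch* is a $B$-element subset of $[n]$. Unless stated otherwise, $\mathbb E$ averages over a uniformly random batch $S$. Norms are Euclidean, and $e_1,\dots,e_n$ is the standard basis.

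**Data.** The rows $x_1,\dots,x_d\in\mathbb R^n$ of $X$ are the features, and $y\in\mathbb R^n\setminus\{0\}$ holds the labels. We write $y_S$ for $y$ with the entries outside $S$ set to zero. A dataset is *admissible* if no feature is constant on a batch, so that BN is defined.

**Prediction model.** For $S\subseteq[n]$, let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. Put
$$u_S(x)=\frac{P_Sx}{\|P_Sx\|},\qquad F_S(v)=\sum_{k=1}^d v_k\,u_S(x_k).$$
As in Wu et al. (2023), $W$ is a row vector, $\Gamma$ is diagonal, and BN has no bias or stabilizing constant. With $v=(W\Gamma)^\top$, the network outputs $\sqrt{|S|}\,F_S(v)$ on $S$. Since $\|P_Sx\|^2=\frac1{|S|}\sum_{i<j\in S}(x_i-x_j)^2$, we have
$$\mathbb E\|P_Sx\|^2=\frac{B-1}{n-1}\,\|P_{[n]}x\|^2. \tag{2.1}$$

**Loss functions.** The loss $\ell(\hat y,y)$ is $(\hat y-y)^2$ for regression and $\log(1+e^{-y\hat y})$ for classification with labels $\pm1$. Let
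$$L_S(v)=\sum_{i\in S}\ell\big(\sqrt{|S|}\,F_S(v)_i,\ y_i\big).$$
Identify a permutation $\pi$ with the partition into batches that it induces. The GD, SS and RR risks are
$$L_{\rm GD}=L_{[n]},\qquad L_\pi=\sum_{S\in\pi}L_S,\qquad L_{\rm RR}=\frac1{n!}\sum_\pi L_\pi=m\,\mathbb E L_S .$$

**Optimization methods.** SS and RR start from $(W,\Gamma)=(0,I)$ and take one gradient step on $(W,\Gamma)$ per batch, with stepsize $\eta_k$ in epoch $k$. Let $v^k$ be the value of $v$ at the start of epoch $k$. The following auxiliary fact is proved in Appendix C.

**Proposition 2.1.** *Let $\eta_k=ck^{-\beta}$, where $5/6<\beta<1$ and $c>0$ is small enough in terms of $n,d,\|y\|,\beta$. For either loss and every admissible dataset, RR satisfies $L_{\rm RR}(v^k)\to\inf L_{\rm RR}$ almost surely, and SS satisfies $L_\pi(v^k)\to\inf L_\pi$.*

By convexity, the iterates converge to the optimum whenever it is unique. Our statements about optima therefore describe the actual outcome of training.

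## 3 Main regression results: a threshold at four features

In this section we prove the entries of the table. All proofs are in Appendix A.

### 3.1 Framework: distortion and blind directions

All three risks equal $\|y\|^2$ at $v=0$. When $L_{\rm RR}$ has a unique minimizer $v_{\rm RR}$, we define
$$\Delta_{\rm RR}=L_{\rm GD}(v_{\rm RR})/\|y\|^2,$$
and we define $\Delta_\pi$ likewise. Every assertion below about $\Delta_{\rm RR}$ or $\Delta_\pi$ for a constructed dataset includes uniqueness of the minimizer.

Let $R$ be the correlation matrix of the features, and let $\bar R$ be the expected correlation matrix of a batch. Then
$$v^\top Rv=\|F_{[n]}(v)\|^2,\qquad v^\top\bar Rv=\mathbb E\|F_S(v)\|^2 .$$
Call $v$ *blind* if $F_S(v)=0$ for every batch but $F_{[n]}(v)\ne0$. Moving along a blind direction changes the GD risk and no mini-batch risk. If BN only subtracted the mean, (2.1) would exclude such directions, so they can come only from the division by the standard deviation.

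If $\bar R\succeq\lambda I$, then $R\preceq(d/\lambda)\bar R$. Large distortion thus requires nearly dependent normalized features. The question is whether a bound exists that does not involve $\lambda$.

### 3.2 RR has bounded distortion with three features

**Theorem 3.1 (Three features).** *There is an absolute constant $C$ such that every admissible dataset with $d\le3$ satisfies $R\preceq Cm^{18}\bar R$ and*
$$L_{\rm GD}(v)\le Cm^{18}\big(L_{\rm RR}(v)+\|y\|^2\big)\quad\text{for all }v.$$
*In particular, every RR optimum has distortion $O(m^{18})$.*

A linear relation among three unit vectors describes a triangle, and a triangle is determined by its side lengths. If the relation nearly holds on most batches, it therefore fixes the shape of their covariance matrices. We express this through constraints that are linear in the covariance, and (2.1) transfers those constraints to the full batch. We have not optimized the exponent.

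The next proposition shows that reshuffling is essential to the theorem, and that some power of $m$ is necessary.

**Proposition 3.2.**

- *(a) If $d=1$, then $\Delta_{\rm RR}\le4$ and $\Delta_\pi\le4$ for every $\pi$.*
- *(b) Let $m\ge3$ and $K>0$. There is an admissible dataset with $d=2$ such that $\Delta_\pi>K$ with probability at least $1-1/m$ over $\pi$.*
- *(c) There is an admissible dataset with $d=2$ and $\Delta_{\rm RR}>(\sqrt{m/2}-1)^2$.*

### 3.3 RR can be arbitrarily worse than every SS run

**Theorem 3.3 (Four features).** *For every $B\ge4$, $m\ge2$ and $K>0$, there are labels $y$ and a nonempty open set of admissible $X\in\mathbb R^{4\times n}$ on which*
$$\Delta_{\rm RR}>K .$$
*If $m\ge3$, then on the same set $\Delta_\pi<3m$ for every permutation $\pi$.*

Because the set is open, the density assumption of Wu et al. (2023) does not exclude it. Their full-rank assumptions hold as well when $m\ge3$, since all optima are unique. By convexity, the mean of the SS optima has distortion below $3m$, so the RR optimum can be arbitrarily far from that mean. The theorem also survives a stabilizing constant in BN, whose effect vanishes when $X$ is multiplied by a large number.

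**Dataset: two large examples create a blind direction.** Examples 1 and 2 are much larger than the rest, and the four features nearly agree up to sign on the rest. Permutations that separate the two examples and permutations that join them have different, moderate optima. Moving a long way along a nearly blind direction satisfies both kinds of permutation at once. No single SS run gains from doing so, but RR does.

### 3.4 Concentration does not prevent distortion

The preceding dataset has outliers, so its batch statistics are inaccurate. For bounded features with variance bounded below, Wu et al. (2023, Appendix C.2) show that, with high probability, every normalized example is within $O(\sqrt{d\log(nd)/B})$ of its full-batch counterpart. The threshold at four features appears in this regime too.

**Theorem 3.4 (Bounded features).** *Fix $m\ge2$ and an integer $r\ge1$. There is $c=c(m,r)>0$ such that, for all sufficiently large $B$, some admissible dataset with at most $2r+2$ features satisfies*
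$$\Delta_{\rm RR}\ge cB^r .$$
*Its features have entries in $[-2,2]$ and variance at least $1/4$. Its labels are $\pm1$, apart from at most five zeros.*

Here the features are small perturbations of one common feature. We find a combination of them whose output vanishes to order $r$ when the batch statistics equal the population statistics. Concentration makes this output of size $B^{-r/2}$ on mini-batches. It stays of constant size on the full batch, where each example has weight $1/n$ instead of $1/B$.

## 4 Main classification results: divergence with two features

We now turn to the logistic loss. The *margin* of example $i$ in $S$ is $y_i\sqrt{|S|}\,F_S(v)_i$, and its *GD margin* is its margin in $[n]$. A batch is *mixed* if it contains both labels.

### 4.1 One feature is safe

Since $n\ge2B$, some batch has a single class. If $d=1$, the outputs on that batch sum to zero and have norm $\sqrt B|v|$, so its loss is at least $\sqrt B|v|/2$. Hence $L_{\rm RR}(v)\le L_{\rm RR}(0)$ bounds $|v|$, and therefore $L_{\rm GD}(v)$, by a function of $n$ alone.

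### 4.2 RR diverges with two features

**Theorem 4.1.** *Let $n>3B^2$. There is an admissible dataset $(X,y)$ with two features, $B$ negative examples and a set $H$ of $n-3B^2$ positive examples for which the following hold.*

- *(a) The full-batch problem is separable: $\inf L_{\rm GD}=0$.*
- *(b) Whenever $L_{\rm RR}(v^k)\to\inf L_{\rm RR}$, every margin in every mixed batch tends to $+\infty$, while every GD margin on $H$ tends to $-\infty$.*
- *(c) For every $K$, there is a neighborhood of $X$ in which almost every feature matrix has a unique RR optimum, and all GD margins of that optimum on $H$ are below $-K$.*

By Proposition 2.1 and part (b), the GD risk of the RR iterates tends to infinity almost surely. Their full-batch error rate is eventually at least $1-3B^2/n$. This dataset meets every hypothesis of the non-divergence theorem of Wu et al. (2023) except the density assumption. Part (c) shows that restoring that assumption makes the limiting GD risk finite but places no bound on it.

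**Dataset: a rare class is overrepresented in every mixed batch.** The two features are perfectly correlated within each class, so single-class batches force their weights to cancel. Negative examples make up at least a $1/B$ fraction of every mixed batch, but only a $B/n$ fraction of the full batch. This difference reverses the sign of the output on $H$. Appendix B gives the details.

## 5 Conclusion

In the linear+BN model, RR admits a data-independent bound on the full-batch regression risk up to three features and no further. For classification with arbitrary class sizes, the limit is one feature. These are worst-case results, and they are compatible with the experiments of Wu et al. (2023) favoring RR. They show that a general explanation of those experiments must use more than genericity and the accuracy of batch statistics. We leave open the exact exponent in Theorem 3.1, an upper bound to accompany Theorem 3.4, and the classification threshold for equal class sizes.

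## A Proofs for regression results

**Additional notation.** Auxiliary symbols are local to each subsection. In terms of $w=\sqrt B\,v$, the risks are
$$L_S=\|F_S(w)-y_S\|^2\ \text{ for a batch }S,\qquad L_{\rm GD}=\|\sqrt m\,F_{[n]}(w)-y\|^2. \tag{A.1}$$

We repeatedly use the following *continuity principle*. A convex quadratic with a unique minimizer has a positive definite Hessian. Its minimizer therefore stays unique and moves continuously under small changes of the coefficients. So a strict inequality for $\Delta_{\rm RR}$ or $\Delta_\pi$ that holds at a limit of the vectors $u_S(x_k)$, including those for $S=[n]$, also holds near that limit.

### A.1 Proof of Theorem 3.1

Here $\lesssim$ hides absolute constants. Fix $v\ne0$, abbreviate $F_S=F_S(v)$, and let $\varepsilon^2=\mathbb E\|F_S\|^2$. We show that
$$\|F_{[n]}\|\lesssim m^9\varepsilon .$$
This is the matrix inequality. The risk bound follows from it, since (A.1) gives $L_{\rm GD}\le2m\|F_{[n]}(w)\|^2+2\|y\|^2$ and $m\,\mathbb E\|F_S(w)\|^2\le2L_{\rm RR}+2\|y\|^2$.

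By repeating a feature with coefficient zero, we may assume $d=3$. By reordering and negating features and scaling $v$, we may assume $v=(a,b,-1)$ with $0\le a\le b\le1$. If $b<1/4$, then $\varepsilon\ge1/2$ and $\|F_{[n]}\|\le3/2$, and we are done. So assume $b\ge1/4$.

**Step 1: a representative batch.** Let the $j\le4$ columns of $V$ be an orthonormal basis of $\operatorname{span}(\mathbf 1,x_1,x_2,x_3)$, and let $V_S$ consist of the rows indexed by $S$. By Cauchy–Binet,
$$\mathbb E\det(V_S^\top V_S)=\sum_{|I|=j}\Pr(I\subseteq S)\det(V_I)^2=\prod_{i=0}^{j-1}\frac{B-i}{n-i}\ge\frac3{32m^4}.$$
Since $V_S^\top V_S\preceq I$, this determinant lies in $[0,1]$ and is at most the least eigenvalue. Put $\Lambda=5m^2$, so that the expectation is at least $2\Lambda^{-2}$. Then the least eigenvalue is at least $\Lambda^{-2}$ with probability at least $\Lambda^{-2}$. Some batch $T$ in this event has $\|F_T\|\le\Lambda\varepsilon$. Using $\|P_Sx\|=\min_t\|(x-t\mathbf 1)_S\|$, we obtain
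$$\|P_Sx\|\le\|P_{[n]}x\|\le\Lambda\|P_Tx\|\quad\text{for all }S\text{ and all }x\in\operatorname{span}(x_1,x_2,x_3). \tag{A.2}$$

Rescale the features so that $\|P_Tx_k\|=1$. For $S$ a batch or $[n]$, write
$$s_k=\|P_Sx_k\|,\quad u_k=u_S(x_k),\quad \delta=s_1-s_2,\quad \omega_S=\|u_1-u_2\|,\quad G_S=au_1+bu_2,$$
and let $\omega=\omega_T$. By (A.2), $s_k\le\Lambda$ and
$$\delta^2+s_1s_2\,\omega_S^2=\|P_S(x_1-x_2)\|^2\le\Lambda^2\omega^2. \tag{A.3}$$
Likewise, the vector
$$\rho_S=as_1u_1+bs_2u_2-s_3u_3=P_S(ax_1+bx_2-x_3)$$
has norm at most $\Lambda\|F_T\|\le\Lambda^2\varepsilon$.

**Step 2: two constraints on each batch.** Let $\varepsilon_S=\|F_S\|+\Lambda\varepsilon$. We claim that
$$a|\omega_S^2-\omega^2|\le12\,\varepsilon_S,\qquad a\omega|\delta|\lesssim\Lambda\varepsilon_S. \tag{A.4}$$
Since $G_S=u_3+F_S$ and $\|G_S\|\le2$, we have
$$\|G_S\|^2=(a+b)^2-ab\,\omega_S^2,\qquad \big|\|G_S\|^2-1\big|\le3\|F_S\|. \tag{A.5}$$
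Comparing $S$ with $T$ and using $b\ge1/4$ gives the first claim.

If $a\omega^2\le100\varepsilon_S$, the second claim follows from $|\delta|\le\Lambda\omega$. Suppose instead that $a\omega^2>100\varepsilon_S$. The first claim then gives $\omega_S^2\ge0.88\,\omega^2$. Also $\|F_S\|\le a/25\le4ab/25$ and $(a+b)^2-1\le3ab$, so (A.5) gives $\omega_S^2\le3.5$. The sine $\nu$ of the angle between $u_1$ and $u_2$ therefore satisfies
$$\nu^2=\omega_S^2(1-\omega_S^2/4)\ge\omega^2/10 .$$
The vector
$$s_3F_S-\rho_S=a(s_3-s_1)u_1+b(s_3-s_2)u_2$$
has norm at most $\Lambda\varepsilon_S$. Projecting it orthogonally to $u_2$, and separately to $u_1$, shows that $a|s_3-s_1|\nu$ and $b|s_3-s_2|\nu$ are at most $\Lambda\varepsilon_S$. As $a\le b$, we get $a|\delta|\nu\le2\Lambda\varepsilon_S$. This proves (A.4).

**Step 3: averaging.** Define $D_S=s_1^2-s_2^2$ and
$$Q_S=\|P_S(x_1-x_2)\|^2-\frac{\omega^2}2(s_1^2+s_2^2)=\Big(1-\frac{\omega^2}2\Big)\delta^2+s_1s_2(\omega_S^2-\omega^2). \tag{A.6}$$
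By (A.3), $a\delta^2\le\Lambda a\omega|\delta|$. So (A.4) gives $a\omega|D_S|+a|Q_S|\lesssim\Lambda^2\varepsilon_S$ on every batch. Both $D_S$ and $Q_S$ are fixed linear combinations of quantities $\|P_Sx\|^2$. Hence (2.1) and $\mathbb E\varepsilon_S\le2\Lambda\varepsilon$ yield
$$a\omega|D_{[n]}|+a|Q_{[n]}|\lesssim m\Lambda^3\varepsilon. \tag{A.7}$$

**Step 4: the full batch.** Now take $S=[n]$ and put $\xi=m\Lambda^4\varepsilon$. Here $s_k\ge1$, so (A.3) gives $|\delta|\le\Lambda\omega$ and $\omega_S\le\Lambda\omega$. By (A.7),
$$a\delta^2\lesssim\xi,\qquad a\omega_S|\delta|\lesssim\xi .$$
Then (A.6) and (A.7) give $a|\omega_S^2-\omega^2|\lesssim\xi$. Comparing with $T$ in (A.5), we get $\big|\|G_S\|-1\big|\lesssim\xi$.

Let $\bar s=(as_1+bs_2)/(a+b)\ge1$. Expanding both sides verifies that
$$\bar s\,G_S-s_3u_3=\rho_S-\frac{ab}{a+b}\,\delta\,(u_1-u_2).$$
Hence $\|G_S-(s_3/\bar s)u_3\|\lesssim\xi$. Comparing the norms of these two vectors shows that $|s_3/\bar s-1|\lesssim\xi$. Therefore $\|F_{[n]}\|=\|G_S-u_3\|\lesssim\xi\lesssim m^9\varepsilon$. ∎

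### A.2 Proof of Theorem 3.3

**Construction.** Let $q=(e_1-e_2)/\sqrt2$, and let $p_S=u_S(e_1+e_2)$ for $S\supseteq\{1,2\}$. These two vectors are orthonormal. For $|\phi|<\pi/4$, define
$$a(\phi)=\frac{\cos\phi}{\sqrt{2-4/B}}\,(e_1+e_2)+\sin\phi\;q .$$
Its first two entries are positive. On a batch containing both 1 and 2, we have $P_Sa(\phi)=\cos\phi\;p_S+\sin\phi\;q$. On the full batch,
$$P_{[n]}a(\phi)=\kappa\cos\phi\;p_{[n]}+\sin\phi\;q,\qquad \kappa^2=\frac{1-2/n}{1-2/B}\in(1,2).$$
The norm of this vector is $N(\phi)=\sqrt{1+(\kappa^2-1)\cos^2\phi}$. It lies in $(1,\sqrt2)$ and is strictly decreasing in $|\phi|$.

Let $g,h,h'$ vanish at $i=1,2$ and equal $i,i^2,i^3$ at $i\ge3$. Fix $0<\alpha<\theta<\pi/4$, take $\alpha'\ne\alpha$ close to $\alpha$, and set
$$(\phi_1,\phi_2,\phi_3,\phi_4)=(\alpha,\ \theta,\ -\theta,\ -\alpha'),\qquad (z_1,z_2,z_3,z_4)=(g,\ -g,\ -g-\rho h,\ g+\rho h'),$$
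$$x_k=a(\phi_k)+\delta z_k,\qquad y=a(\alpha)+a(\theta).$$
For $\delta>0$ and $\rho\ge0$, each feature is strictly monotone on $i\ge3$, so the dataset is admissible.

**The limiting risks.** As $\delta\to0$, the vector $u_S(x_k)$ converges to a limit that depends on $S\cap\{1,2\}$. The table lists these limits and the resulting batch risks, up to additive constants. We write $\gamma=\cos\alpha+\cos\theta$ and $\gamma'=\sin\alpha+\sin\theta$.

| $S\cap\{1,2\}$ | limit of $u_S(x_k)$ | limit of $L_S$ |
|---|---|---|
| $\emptyset$ | $u_S(z_k)$ | $\Vert\sum_kw_ku_S(z_k)\Vert^2$ |
| $\{i\}$ | $u_S(e_i)$ | $(\sum_kw_k-y_i\sqrt{1-1/B})^2$ |
| $\{1,2\}$ | $\cos\phi_k\,p_S+\sin\phi_k\,q$ | $(\sum_kw_k\cos\phi_k-\gamma)^2+(\sum_kw_k\sin\phi_k-\gamma')^2$ |

Up to a constant, the risks of types $\{1\}$ and $\{2\}$ add to $2(\sum_kw_k-2c)^2$, where
$$2c=\frac{y_1+y_2}2\sqrt{1-1/B}=\gamma\sqrt{\frac{B-1}{2(B-2)}} .$$
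Note that $0<c<1$. On the full batch, $u_{[n]}(x_k)\to P_{[n]}a(\phi_k)/N(\phi_k)$.

**Every SS optimum is moderate.** Let $m\ge3$ and $\rho>0$. Every $\pi$ contains a batch of type $\emptyset$. On that batch, $P_Sg,P_Sh,P_Sh'$ are linearly independent, because a nonzero polynomial of degree at most three has fewer than $B$ roots. So its risk vanishes exactly on the line $w=\lambda(1,1,0,0)$.

If $\pi$ joins 1 and 2, the remaining term attains its global minimum on this line, and does so only at $\lambda=1$. If $\pi$ separates them, the same holds with $\lambda=c$. In both cases the optimum is unique, and its full-batch output is
$$\lambda\sqrt m\;P_{[n]}\Big(\frac{a(\alpha)}{N(\alpha)}+\frac{a(\theta)}{N(\theta)}\Big).$$
The vector in parentheses lies entrywise between $0$ and $y$. Hence $\Delta_\pi\le(\sqrt m+1)^2<3m$.

**The RR optimum escapes.** Now let $m\ge2$ and $\rho=0$. All types of batch occur, and types $\{1\}$ and $\{2\}$ are equally likely. Up to a constant, $L_{\rm RR}$ is then a positive combination of four squares:
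$$(w_1-w_2-w_3+w_4)^2,\quad\Big(\sum_kw_k-2c\Big)^2,\quad\Big(\sum_kw_k\cos\phi_k-\gamma\Big)^2,\quad\Big(\sum_kw_k\sin\phi_k-\gamma'\Big)^2 .$$
They vanish together at exactly one point, which is given by
$$w_1+w_4=w_2+w_3=c,\qquad w_4=\frac{(1-c)\gamma}{\cos\alpha'-\cos\alpha},$$
$$(w_2-w_3)\sin\theta=\gamma'-w_1\sin\alpha+w_4\sin\alpha' .$$
As $\alpha'\to\alpha$, we have $|w_4|\to\infty$ and $w/w_4\to(-1,\tau,-\tau,1)$, where $\tau=\sin\alpha/\sin\theta$. Therefore
$$\frac{\langle F_{[n]}(w),q\rangle}{w_4}=\sum_k\frac{w_k}{w_4}\,\frac{\sin\phi_k}{N(\phi_k)}\ \longrightarrow\ 2\sin\alpha\Big(\frac1{N(\theta)}-\frac1{N(\alpha)}\Big)>0 .$$
Since $y$ does not depend on $\alpha'$, it follows that $\Delta_{\rm RR}\to\infty$.

**Choosing the parameters.** First choose $\alpha'$ so that $\Delta_{\rm RR}>K$ in the limiting problem with $\rho=0$. Next choose $\rho>0$ small enough to preserve this inequality. Finally choose $\delta>0$ small enough to preserve it together with the finitely many SS inequalities. The continuity principle justifies both choices, and extends the inequalities to a neighborhood of $X$. ∎

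### A.3 Proof of Proposition 3.2

(a) With one feature, the outputs have total squared norm $nv^2$ under every partition and under the full batch. A least-squares fit is an orthogonal projection, so $nv^2\le\|y\|^2$ at each optimum. Hence $L_{\rm GD}\le4\|y\|^2$.

For (b) and (c), we keep the notation of Section A.2. Take
$$x_1=a(\alpha)+\delta g,\qquad x_2=a(-\alpha)+\delta(g+\rho h).$$
By the continuity principle, it suffices to work in the limit $\delta\to0$. In that limit,
$$\langle F_{[n]}(w),q\rangle=(w_1-w_2)\sin\alpha/N(\alpha). \tag{A.8}$$

(b) Let $y=h$. With probability $1-\frac{B-1}{n-1}\ge1-\frac1m$, the permutation $\pi$ separates 1 and 2. For such a $\pi$, put $U_k=\sum_{S\in\pi}u_S(x_k)$. As $\rho\to0$,
$$\frac{U_2-U_1}\rho\ \longrightarrow\ \dot U=\sum_{S\in\pi:\ S\cap\{1,2\}=\emptyset}\frac{h_S^\perp}{\|P_Sg\|},$$
where $h_S^\perp\ne0$ is the component of $P_Sh$ orthogonal to $P_Sg$. We have $\dot U\perp U_1$, and $\langle y,\dot U\rangle>0$ because $m\ge3$.

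The fitted vector is $(w_1+w_2)U_1+\rho w_2\cdot(U_2-U_1)/\rho$. So at the optimum, $w_1+w_2$ stays bounded while $\rho w_2$ has a positive limit. By (A.8), $\Delta_\pi\to\infty$. As there are finitely many permutations, one value of $\rho$ works for all of them.

(c) Let $\rho=0$ and $y=q$. Up to a constant, $L_{\rm RR}$ is a positive combination of $(w_1+w_2)^2$ and $((w_1-w_2)\sin\alpha-1)^2$. The optimum therefore has full-batch output $\sqrt m\,q/N(\alpha)$. The claim follows from $N(\alpha)<\sqrt2$. ∎

### A.4 Proof of Theorem 3.4

Here implied constants depend only on $m$ and $r$, and $B$ is large. We write $[s^j]f$ for the $j$th Taylor coefficient of $f$ at $s=0$.

**Step 1: the common feature.** Let $M=\lfloor(n-2)/4\rfloor$. Define $g\in[-1,1]^n$ by giving each value $\pm j/M$, for $1\le j\le M$, to two examples. We call these two examples *twins* and label them $+1$ and $-1$. The remaining two to five examples, which include example 1, have $g_i=y_i=0$.

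The variance of $g$ tends to $1/3$. An interval of length $B/(20M)\gtrsim1$ contains at most $B/4+5$ of its entries. So $g$ has variance $\asymp1$ on every set of at least $B-1$ examples.

For $S\ni1$, let $\mu_S$ and $\sigma_S$ be the mean and standard deviation of $g$ on $S\setminus\{1\}$. Put $\sigma=\sigma_{[n]}$ and consider the curve
$$x(s)=g+s\sigma\sqrt B\,e_1 .$$
If $1\notin S$, then $u_S(x(s))$ does not depend on $s$. If $1\in S$, then
$$P_Sx(s)=P_{S\setminus\{1\}}\,g+(s\sigma\sqrt B-\mu_S)\,P_Se_1 .$$
In terms of the orthonormal vectors $p_S=u_{S\setminus\{1\}}(g)$ and $q_S=u_S(e_1)$, this gives
$$u_S(x(s))=\frac{p_S+\zeta q_S}{\sqrt{1+\zeta^2}},\qquad \zeta=\frac{s\sigma\sqrt B-\mu_S}{\sigma_S\sqrt{|S|}}. \tag{A.9}$$
On the full batch, $\zeta=s/\sqrt m$. On a batch, $\zeta=\alpha_Ss+\beta_S$, where $\alpha_S=\sigma/\sigma_S\asymp1$ and $|\beta_S|\lesssim B^{-1/2}$.

By Hoeffding (1963), the mean of $k$ draws without replacement from a population in $[-1,1]$ deviates from its expectation by at least $t$ with probability at most $2e^{-kt^2/2}$. Applying this to $g_i$ and $g_i^2$ yields
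$$\mathbb E\big[(|\alpha_S-1|+|\beta_S|)^{2r}\ \big|\ 1\in S\big]\lesssim B^{-r}. \tag{A.10}$$

**Step 2: Taylor coefficients.** Equip families $V=(V_S)_S$, indexed by batches, with the inner product $\mathbb E\langle V_S,V'_S\rangle$. Let $U(x)=(u_S(x))_S$ and $Y=(y_S)_S$. By (A.1), the RR fit is the orthogonal projection of $Y$ onto the span of the $U(x_k)$.

Let $U_j=[s^j]U(x(s))$. We claim that $U_0,\dots,U_{2r+1}$ are linearly independent. Form a batch from example 1, one further zero if $B$ is even, and $\lfloor(B-1)/2\rfloor$ pairs with opposite values of $g$. Then $\beta_S=0$, and varying the last pair produces $\Omega(B)$ distinct values of $\alpha_S$. On such batches, (A.9) gives
$$\langle(U_j)_S,\ p_S+q_S\rangle=\binom{-1/2}{\lfloor j/2\rfloor}\alpha_S^{\,j}.$$
A linear dependence would thus give a nonzero polynomial of degree at most $2r+1$ with $\Omega(B)$ roots. This proves the claim.

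We may therefore define a linear functional $\Theta$ on the span of $U_0,\dots,U_{2r+1}$ by
$$\Theta(U_j)=[s^j]\,\langle u_{[n]}(x(s)),q_{[n]}\rangle=[s^j]\,\frac s{\sqrt{m+s^2}} .$$
It records one component of the full-batch output.

**Step 3: a nearly blind direction.** The span contains
$$V=[s^{2r+1}]\ (1+s^2)^{r-1/2}\,U(x(s)).$$
We show that $\|V\|^2\lesssim B^{-r}$ and $|\Theta(V)|\gtrsim1$.

If $1\notin S$, then $V_S$ is an odd coefficient of an even function, so $V_S=0$. If $1\in S$, the coordinates of $V_S$ in the basis $p_S,q_S$ are $\Psi(\alpha_S,\beta_S)$, where
$$\Psi(\alpha,\beta)=[s^{2r+1}]\ (1+s^2)^{r-1/2}\,\psi(\alpha s+\beta),\qquad\psi(\zeta)=\frac{(1,\zeta)}{\sqrt{1+\zeta^2}} .$$
The function $\Psi$ is smooth on $\mathbb R^2$. At $(\alpha,\beta)=(1,0)$, a partial derivative of $\psi(\alpha s+\beta)$ of order $j$ equals $s^i\psi^{(j)}(s)$ for some $i\le j$. By induction, $\psi^{(j)}(s)$ is $(1+s^2)^{-j-1/2}$ times a polynomial of degree at most $j+1$. For $j<r$, multiplying by $(1+s^2)^{r-1/2}$ therefore leaves a polynomial of degree at most $2r-1$.

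Thus all derivatives of $\Psi$ of order below $r$ vanish at $(1,0)$. The points $(\alpha_S,\beta_S)$ lie in a bounded set, so Taylor's theorem and (A.10) give $\|V\|^2\lesssim B^{-r}$.

For the full batch, put $z=s^2$ and write $1+z/m=(1+z)+(1/m-1)z$. The binomial series gives
$$\sqrt m\;\Theta(V)=[z^r]\,\frac{(1+z)^{r-1/2}}{(1+z/m)^{1/2}}=\sum_{j\ge0}\binom{-1/2}j\Big(\frac1m-1\Big)^j\,[z^r]\,z^j(1+z)^{r-1-j}.$$
For $j<r$, the last expression is a polynomial of degree $r-1$. For $j>r$, it is divisible by $z^{r+1}$. Only $j=r$ contributes, so $\Theta(V)$ is a nonzero constant.

Let $\hat U_0,\dots,\hat U_{2r+1}$ be the Gram–Schmidt orthonormalization of the $U_j$. Then
$$\sum_j\Theta(\hat U_j)^2\ge\frac{\Theta(V)^2}{\|V\|^2}\gtrsim B^r .$$
Since $\Theta(\hat U_0)=0$, some $J$ with $1\le J\le2r+1$ has $\Theta(\hat U_J)^2\gtrsim B^r$.

**Step 4: coupling this direction to the labels.** Let $\dot U=\frac{d}{dt}U(g+ty)\big|_{t=0}$. Then $\dot U_S=y_S^\perp/\|P_Sg\|$, where $y_S^\perp$ is the component of $P_Sy$ orthogonal to $P_Sg$.

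If twins $i,j$ both lie in $S$, then $e_i-e_j$ is orthogonal to $\mathbf 1$, to $g$, and to the differences of other twins. So each such pair contributes 2 to $\|y_S^\perp\|^2$. A given pair lies in $S$ with probability $\gtrsim1$, and $\|P_Sg\|\asymp\sqrt B$ on every batch. Hence
$$\frac{\langle Y,\dot U\rangle}{\|\dot U\|}\gtrsim\big(\mathbb E\|y_S^\perp\|^2\big)^{1/2}\gtrsim\|y\|. \tag{A.11}$$
Swapping all twins induces an isometry that fixes every $U_j$ and negates $Y$ and $\dot U$. So $Y$ and $\dot U$ are orthogonal to every $U_j$.

Put $\xi=\langle U_J,\hat U_J\rangle/\|\dot U\|$ and $\tilde x(s)=x(s)+\xi s^Jy$. Our features are
$$\tilde x(0),\ \tilde x(\tau),\ \dots,\ \tilde x(J\tau)$$
for small $\tau>0$. They tend to $g$ as $\tau\to0$, so they are admissible and satisfy the stated bounds on entries and variance.

Reparametrize the model by replacing the normalized features with their divided differences of orders $0,\dots,J$. As $\tau\to0$, these converge to the Taylor coefficients of $U(\tilde x(s))$, which are
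$$U_0,\ \dots,\ U_{J-1},\ U_J+\xi\dot U .$$
The $q_{[n]}$-components of the corresponding full-batch vectors converge to $\Theta(U_0),\dots,\Theta(U_J)$, because $y$ is orthogonal to $\mathbf 1$, $g$ and $e_1$.

The limiting vectors are linearly independent, so the continuity principle applies. Their span has the orthogonal basis $\hat U_0,\dots,\hat U_{J-1},\ \hat U_J+\dot U/\|\dot U\|$. The projection of $Y$ onto it is
$$\frac{\langle Y,\dot U\rangle}{2\|\dot U\|}\Big(\hat U_J+\frac{\dot U}{\|\dot U\|}\Big).$$
Therefore the RR optimum $w$ satisfies
$$\langle F_{[n]}(w),q_{[n]}\rangle\ \longrightarrow\ \frac{\langle Y,\dot U\rangle}{2\|\dot U\|}\,\Theta(\hat U_J).$$
By (A.11) and Step 3, the square of this limit is $\gtrsim B^r\|y\|^2$. Since $y\perp q_{[n]}$, (A.1) gives $\Delta_{\rm RR}\gtrsim B^r$ for small $\tau$. ∎

## B Proofs for classification results

We prove Theorem 4.1.

**Construction.** Let $z^0$ equal $B$ on the $B$ negative examples, $-1$ on $3B^2-B$ of the positive examples, and $0$ on the set $H$ of remaining positive examples.

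On a mixed batch, the mean of $z^0$ lies in $[1/B,\,B-1]$. So $u_S(z^0)$ has the signs of $-y$ there, and
$$y_i\big(u_S(y)-u_S(z^0)\big)_i>0\quad\text{for every mixed batch }S\text{ and }i\in S. \tag{B.1}$$
On the full batch, $\sum_iz^0_i=-(2B^2-B)$ and $\|z^0\|^2=B^3+3B^2-B$. For $i\in H$ this gives
$$\sqrt n\,u_{[n]}(y)_i=\sqrt{\frac B{n-B}},\qquad\sqrt n\,u_{[n]}(z^0)_i=\sqrt{\frac A{n-A}},\qquad A=\frac{B(2B-1)^2}{B^2+3B-1}.$$
The inequality $A>B$ is equivalent to $(3B-1)(B-2)>0$. Hence
$$\big(u_{[n]}(y)-u_{[n]}(z^0)\big)_i<0\quad\text{for }i\in H. \tag{B.2}$$

Let $z$ be a small perturbation of $z^0$ with distinct entries. For small $\delta>0$, set
$$x_1=y+\delta z,\qquad x_2=z,\qquad v^*=(1,-1).$$
The dataset is admissible. By (B.1), (B.2) and continuity, $v^*$ has positive margins on every mixed batch and negative GD margins on $H$.

**Proof of (a).** The vector $P_{[n]}x_1-\delta P_{[n]}x_2=P_{[n]}y$ is a possible full-batch output, and it has the signs of $y$.

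**Proof of (b).** The outputs on a batch sum to zero. On such outputs, the risk of a single-class batch is strictly convex, with its unique minimum $B\log2$ at zero.

Write $v=tv^*+(s,0)$. On a single-class batch, $u_S(x_1)=u_S(x_2)$, so $F_S(v)=s\,u_S(z)$. Along the ray $s=0$, $t\to\infty$, every single-class batch has minimal risk and every mixed batch has risk tending to zero. So $L_{\rm RR}(v^k)\to\inf L_{\rm RR}$ forces each batch risk to its own infimum.

The single-class batches then give $s\to0$, and the mixed batches give $t\to+\infty$. The claims about margins follow from the signs of the margins of $v^*$.

**Proof of (c).** For almost every $X'$, the two normalized features are linearly independent on a fixed single-class batch. The RR risk of $X'$ is then strictly convex and coercive, so it has a unique minimizer $v'$.

Let $X'\to X$ through such matrices. Testing with $tv^*$ for large fixed $t$ shows that the limit superior of the minimal risks is at most the infimum for $X$. For every $X'$, single-class batches have risk at least $B\log2$ and mixed batches have nonnegative risk. So the outputs of $v'$ on single-class batches tend to zero, and its risks on mixed batches tend to zero. In particular, $\|v'\|\to\infty$.

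Any limit point of $v'/\|v'\|$ has zero output on the single-class batches of $X$ and nonnegative margins on the mixed ones. It therefore equals $v^*/\sqrt2$. Hence the GD margins of $v'$ on $H$ tend to $-\infty$, which proves (c). ∎

## C Proof of Proposition 2.1

Implied constants depend only on $n,d,\|y\|,\beta$, and we take $c\le1$. Both losses are convex and nonnegative, with $\ell''\le2$ and $\ell'^2\le4\ell$. Each batch-normalized feature has norm $\sqrt B$. So $\nabla L_S$ is $O(1)$-Lipschitz, and $g=\nabla L_S(v)$ satisfies $\|g\|_\infty^2\le4BL_S(v)$.

**Bounding the iterates.** Regard $W$ and the diagonal of $\Gamma$ as vectors, and take products entrywise. Let $a=\Gamma^2+W^2$ and $b=\Gamma^2-W^2$; the latter is the approximate invariant of Wu et al. (2023). One step of size $\eta$ gives
$$v^+=v-\eta ga+\eta^2g^2v,\qquad a^+=a-4\eta gv+\eta^2g^2a,\qquad b^+=(1-\eta^2g^2)\,b. \tag{C.1}$$
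Let $N=\sum_ja_j$. Convexity gives $-\langle g,v\rangle\le L_S(0)-L_S(v)$. So whenever $B\eta N\le1$,
$$N^+\le N+4\eta\big(L_S(0)-L_S(v)\big)+4B\eta^2NL_S(v)\le N+4\eta L_S(0).$$
By induction, throughout epoch $k$,
$$N\le d+4L_{\rm GD}(0)\sum_{j\le k}\eta_j\le R_k:=Ck^{1-\beta},$$
for a constant $C\ge1$ independent of $c$. The induction is valid because $B\eta_kR_k\le cBC\le1$ for small $c$.

It follows that $v$, $a$ and $g$ are $O(R_k)$ in epoch $k$. The sum of $\eta^2\|g\|^2$ over all steps is $O(c^2\sum_kk^{2-4\beta})$, which is at most $1/2$ for small $c$. By (C.1), every entry of $a$ then satisfies $a_j\ge b_j\ge1/2$ at all times.

**Descent over an epoch.** Each step in epoch $k$ changes $v$ and $a$ by $O(\eta_kR_k^2)$. If that epoch uses the permutation $\pi_k$, then summing (C.1) gives
$$v^{k+1}=v^k-\eta_k\,a^k\,\nabla L_{\pi_k}(v^k)+O(\eta_k^2R_k^3).$$
Let $L=L_{\rm RR}$ for RR and $L=L_\pi$ for SS. Given the past, $\nabla L_{\pi_k}(v^k)$ has mean $\nabla L(v^k)$. Smoothness yields
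$$\mathbb E\big[L(v^{k+1})\mid\text{past}\big]\le L(v^k)-\frac{\eta_k}2\|\nabla L(v^k)\|^2+O(k^{4-6\beta}).$$
The error is deterministic and summable, because $\beta>5/6$. Adding its tail sum to $L(v^k)$ gives a nonnegative supermartingale, so $L(v^k)$ converges almost surely. Taking expectations and summing also shows that $\sum_k\eta_k\|\nabla L(v^k)\|^2<\infty$ almost surely. Since $\sum_k\eta_k=\infty$, we have $\nabla L(v^k)\to0$ along a subsequence.

**Identifying the limit.** For the squared loss, $L$ is a convex quadratic bounded below, so $L(v^k)\to\min L$ along that subsequence.

For the logistic loss, write $L(v)=\sum_jc_j\psi(\langle z_j,v\rangle)$ with $c_j>0$ and $\psi(t)=\log(1+e^{-t})$. Pass to a further subsequence along which $-\psi'(\langle z_j,v^k\rangle)\to\lambda_j\in[0,1]$ for every $j$. Then $\sum_jc_j\lambda_jz_j=0$. So for all $v$,
$$L(v)=\sum_jc_j\,\psi_j(\langle z_j,v\rangle),\qquad\psi_j(t)=\psi(t)+\lambda_jt .$$
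Each $\psi_j$ tends to its infimum whenever its derivative tends to zero. Indeed, $t$ then tends to $+\infty$ if $\lambda_j=0$, to $-\infty$ if $\lambda_j=1$, and to the unique minimizer otherwise. Hence, along the subsequence,
$$L(v^k)\to\sum_jc_j\inf\psi_j\le\inf L .$$

For both losses, the whole sequence $L(v^k)$ converges, so its limit is $\inf L$. ∎
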